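\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\renewcommand*{\theassumption}{\Alph{assumption}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\F}{\mathcal{F}_{\lambda}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Rf}{\mathcal{R}}
\newcommand{\w}{\bm{w}}
\newcommand{\tw}{\widetilde{\bm{w}}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Short Proof of Global Convergence for\\ Generalized Symmetric Matrix Factorization}
\author{Claude}
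\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we give a short proof of the convergence theorem of Yang, Wan, Zhang and Liang for their average-type nonmonotone alternating updating method (A-NAUM). The theorem says that the whole sequence of iterates converges to a stationary point when the objective is a Kurdyka--{\L}ojasiewicz (KL) function. The original proof, like the general theory it follows, estimates sums over windows of future iterations. We apply the KL inequality at the new iterate and add a square root to the desingularizing function. Each step is then bounded by a single telescoping difference, for every choice of the averaging weights, and the same estimate yields the convergence rates. One gradient identity handles all nine combinations of block updates. The argument needs only one cluster point, whereas the original uses level-boundedness of the objective. We also show by an example that level-boundedness does not follow from a positive penalty parameter, as was originally asserted, and that the theorem needs a hypothesis of this kind.
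\end{abstract}

\section{Introduction}\label{sec-intro}

Regularized matrix factorization models are commonly solved by updating one factor at a time. A nonmonotone line search allows such a method to take longer steps, but it gives up the descent of the objective on which the standard Kurdyka--{\L}ojasiewicz (KL) analysis \cite{abs2013,bst2014} relies. The known convergence proofs are consequently much longer than their monotone counterparts. Our purpose is to show that, for line searches of average type, they need not be.

We consider the generalized symmetric matrix factorization problem of Yang, Wan, Zhang and Liang \cite{ywzl2026}:
\begin{equation}\label{GSMF}
\min_{X,\,Y\in\mathbb{R}^{n\times r}}~\F(X,Y):=\Psi(X)+\Phi(Y)+\underbrace{\frac12\|\A(XY^\top)-\bm b\|^2+\frac\lambda2\|X-Y\|_F^2}_{=:f(X,Y)}. \tag{GSMF}
\end{equation}
Here $\lambda\ge0$, $\bm b\in\mathbb{R}^q$, and the linear map $\A:\mathbb{R}^{n\times n}\to\mathbb{R}^q$ satisfies $\A\A^*=\mathcal I_q$. The regularizers $\Psi$ and $\Phi$ are proper and closed, and need be neither convex nor continuous. The algorithm of \cite{ywzl2026}, called A-NAUM, combines the alternating scheme of Yang, Pong and Chen \cite{ypc2018} with the line search of Zhang and Hager \cite{zh2004}. It accepts a trial point whose objective value lies sufficiently far below a running average $\Rf_k$ of past values, in which the newest value has weight at least $p_{\min}\in(0,1)$. The main convergence result, \cite[Theorem~5.2]{ywzl2026}, states that the iterates converge to a stationary point if $\F$ is a KL function.

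The proof in \cite{ywzl2026} follows Qian, Tao, Pan and Qi \cite{qtpq2025}, who established whole-sequence convergence for an abstract class of Zhang--Hager methods. Their technique compares the $k$th objective value with a future average $\Rf_{k+M}$, where $M$ grows as $p_{\min}$ decreases. It bounds the sum of $\sqrt{\Rf_i-\Rf_{i+1}}$ over a window of $M$ indices, and concludes by an induction on double sums of overlapping windows. The same technique is used in \cite{kl2024,kl2026,yhl2025}. Jia and Wang \cite{jw2025} avoid the windows for proximal gradient methods, through a recursion between consecutive steps. Their recursion requires $p_{\min}>4/5$, which excludes, for instance, the weight $0.2$ used in the experiments of \cite{ywzl2026}. More recently, Cui, Hu, Gao and Gu \cite{chgg2026} analyzed a Zhang--Hager method through a lifted energy, assuming the KL property for an auxiliary function.

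The contributions of this paper are the following.
\begin{itemize}
\item \textbf{A one-step proof of global convergence.} Let $\zeta=\lim_k\Rf_k$, and let $\varphi$ be the desingularizing function at a cluster point. We show that, near this point, the length of the $k$th step is at most a constant times
\[
\omega(\Rf_k-\zeta)-\omega(\Rf_{k+1}-\zeta),\qquad\text{where}\quad\omega(t)=2\sqrt{2t}+2d\,\varphi(t/2)
\]
and $d>0$ is a constant; see Theorem~\ref{thm-main}. The proof takes a few lines and works for every $p_{\min}$ and every $\varphi$. It involves no windows, no recursion between consecutive step lengths and no lifting. The rates of \cite[Theorems~5.3 and~5.4]{ywzl2026} follow from the same estimate; see Theorem~\ref{thm-rate}.

\item \textbf{One argument for all updating schemes.} A-NAUM has three schemes for each factor, which \cite{ywzl2026} treats separately. We obtain both the subgradient bound and the continuity of the objective along the iterates from the common form of the subproblems; see Lemma~\ref{lem-local}. The exact relaxation theory of \cite{ywzl2026} is not needed.

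\item \textbf{The exact boundedness hypothesis.} The proof in \cite{ywzl2026} uses that $\F$ is level-bounded. This is assumed there for $\lambda=0$ and asserted to be automatic for $\lambda>0$. The assertion is incorrect, and without it the theorem as printed can fail; see Example~\ref{ex-escape}. We prove the theorem for every level-bounded $\F$. More precisely, under the printed hypotheses, its conclusion holds if and only if the iterates do not tend to infinity.
\end{itemize}

Several ingredients have antecedents. Splitting cases according to whether a gap has dropped by a fixed factor is familiar from rate proofs \cite{ab2009}. Such a split is applied to the objective and reference gaps in \cite[Appendix~C.4]{ywzl2026}, for power functions $\varphi$ and after convergence has been proved. Our observation is that it proves convergence itself, for arbitrary $\varphi$. Modifications of $\varphi$ similar to $\omega$ are used by Josz, Lai and Li \cite{jll2023} to accommodate an added quadratic term; see also the separable sum rules in \cite{lp2018,ww2021}. The final length bounds in \cite{jw2025,ywzl2026} also contain a square-root term and a $\varphi$ term. Finally, we keep the iterates near the cluster point by the standard argument of \cite{abs2013}.

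Section~\ref{sec-nota} fixes the notation, and Section~\ref{sec-algo} recalls the algorithm. Section~\ref{sec-conv} contains the complete proof of the convergence theorem, and Section~\ref{sec-conclu} concludes. The termination of the line search and the rates are proved in the appendix.

\section{Notation and preliminaries}\label{sec-nota}

For a matrix $X$, we write $\|X\|_F$ for the Frobenius norm and $\|X\|$ for the spectral norm. The identity maps on $\mathbb{R}^{n\times n}$ and $\mathbb{R}^q$ are $\mathcal I$ and $\mathcal I_q$. Pairs of factors are abbreviated as $\w=(X,Y)$, with $\|\w\|^2:=\|X\|_F^2+\|Y\|_F^2$. A function is \emph{closed} if it is lower semicontinuous, and \emph{level-bounded} if all its sublevel sets are bounded.

Let $h$ be a proper function on a Euclidean space, and let $h(\bm z)<\infty$. The Fr\'echet subdifferential $\widehat\partial h(\bm z)$ consists of all $\bm v$ such that $h(\bm z')\ge h(\bm z)+\langle\bm v,\bm z'-\bm z\rangle+o(\|\bm z'-\bm z\|)$ as $\bm z'\to\bm z$. The limiting subdifferential $\partial h(\bm z)$ consists of all limits of $\bm v^j\in\widehat\partial h(\bm z^j)$ with $\bm z^j\to\bm z$ and $h(\bm z^j)\to h(\bm z)$. The point $\bm z$ is \emph{stationary} if $0\in\partial h(\bm z)$. We use three immediate consequences of these definitions (see \cite[Chapters~8 and~10]{rw1998}), in which $g$ is a smooth function.
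\begin{enumerate}[label=(S\arabic*)]
\item If $\bm z$ minimizes $h+g$, then $-\nabla g(\bm z)\in\widehat\partial h(\bm z)$.
\item If $h(\bm z)=\sum_ih_i(\bm z_i)$ is block separable and $\bm v_i\in\widehat\partial h_i(\bm z_i)$ for all $i$, then $\nabla g(\bm z)+(\bm v_i)_i\in\partial(g+h)(\bm z)$.
\item If $\bm z^j\to\bm z$, $h(\bm z^j)\to h(\bm z)$ and $\dist(0,\partial h(\bm z^j))\to0$, then $0\in\partial h(\bm z)$.
\end{enumerate}

\begin{definition}[\textbf{KL property and exponent}]\label{def-KL}
A proper closed function $h$ has the KL property at a point $\widetilde{\bm z}$ with $\partial h(\widetilde{\bm z})\neq\emptyset$ if the following holds. There are $\nu\in(0,\infty]$ and a continuous concave function $\varphi:[0,\nu)\to[0,\infty)$, continuously differentiable on $(0,\nu)$ with $\varphi'>0$ and $\varphi(0)=0$, such that
\begin{equation}\label{eq-KL}
\varphi'\big(h(\bm z)-h(\widetilde{\bm z})\big)\dist\big(0,\partial h(\bm z)\big)\ge1
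\end{equation}
for all $\bm z$ near $\widetilde{\bm z}$ with $0<h(\bm z)-h(\widetilde{\bm z})<\nu$. If this holds at every such $\widetilde{\bm z}$, then $h$ is a KL function. It has exponent $\theta\in[0,1)$ if one can always take $\varphi(t)=\tilde a\,t^{1-\theta}$ for some $\tilde a>0$.
\end{definition}

\section{The average-type nonmonotone alternating updating method}\label{sec-algo}

In this section, we recall A-NAUM from \cite[Section~4]{ywzl2026}; it is stated as Algorithm~\ref{algo}. The method has real parameters $\alpha,\beta$ with $\frac1\alpha+\frac1\beta=1$, and a parameter $\gamma\ge0$ with $(\alpha+\gamma)\mathcal I+\beta\A^*\A\succeq0$. The formulas of \cite{ywzl2026} contain the ratio $\frac{\beta}{\alpha+\beta}$, which equals $\frac1\alpha$. Put
\[
\rho:=\big\|\mathcal I-\tfrac1\alpha\A^*\A\big\|^2,\qquad L:=\alpha+2\gamma\rho .
\]
All we need to know about these constants is that
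\begin{equation}\label{eq-L}
L\ge1+|1-\alpha| .
\end{equation}
This is clear for $\alpha\ge1$. For $\alpha<1$, the eigenvalue $1$ of the orthogonal projection $\A^*\A$ gives $\gamma\ge-(\alpha+\beta)=\alpha^2/(1-\alpha)$ and $\rho\ge(1-\alpha)^2/\alpha^2$. Hence $\gamma\rho\ge1-\alpha$, and \eqref{eq-L} follows.

\begin{algorithm}[ht]
\caption{A-NAUM \cite{ywzl2026}}\label{algo}
\textbf{Input:} $\w^0=(X^0,Y^0)$ with $\F(\w^0)<\infty$, $\mu^{\min}>0$, $0<\sigma^{\min}<\sigma^{\max}<\infty$, $\tau>1$, $c>0$ and $p_{\min}\in(0,1)$. Set $\Rf_0=\F(\w^0)$.\\[3pt]
\textbf{for} $k=0,1,2,\ldots$ \textbf{do}
\begin{itemize}[leftmargin=2cm,itemsep=1pt,topsep=2pt]
\item[\textbf{Step 1}.] Set
\begin{equation}\label{eq-Z}
Z^k=X^k(Y^k)^\top-\tfrac1\alpha\A^*\big(\A(X^k(Y^k)^\top)-\bm b\big).
\end{equation}
\item[\textbf{Step 2}.] Start from any $\mu_k\ge\mu^{\min}$ and $\sigma_k\in[\sigma^{\min},\sigma^{\max}]$. Let $\mu_k^{\max}=L\|Y^k\|^2+c$.
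\begin{itemize}[leftmargin=0.9cm,itemsep=1pt]
\item[(2a)] Replace $\mu_k$ by $\min\{\mu_k,\mu_k^{\max}\}$ and compute a candidate $U$.
\item[(2b)] Compute a candidate $V$.
\item[(2c)] Go to Step 3 if
\begin{equation}\label{eq-ls}
\F(U,V)\le\Rf_k-\tfrac c2\big(\|U-X^k\|_F^2+\|V-Y^k\|_F^2\big).
\end{equation}
\item[(2d)] If $\mu_k=\mu_k^{\max}$, replace $\sigma_k$ by $\min\{\tau\sigma_k,\,L\|U\|^2+c\}$ and return to (2b). Otherwise multiply $\mu_k$ and $\sigma_k$ by $\tau$ and return to (2a).
\end{itemize}
\item[\textbf{Step 3}.] Set $\w^{k+1}=(X^{k+1},Y^{k+1})=(U,V)$, $\bar\mu_k=\mu_k$ and $\bar\sigma_k=\sigma_k$. For some $p_{k+1}\in[p_{\min},1]$, set
\begin{equation}\label{eq-R}
\Rf_{k+1}=(1-p_{k+1})\Rf_k+p_{k+1}\F(\w^{k+1}).
\end{equation}
\end{itemize}
\textbf{end for}
\end{algorithm}

\paragraph{Candidate updates for $X$ and $Y$.} Let $\mathcal H_k(X,Y):=\frac\alpha2\|XY^\top-Z^k\|_F^2$. The candidates $U$ and $V$ are obtained, respectively, from the functions
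\begin{align}
X&\mapsto\Psi(X)+\mathcal H_k(X,Y^k)+\tfrac\lambda2\|X-Y^k\|_F^2+\tfrac{\mu_k}2\|X-X^k\|_F^2,\label{eq-U}\tag{U}\\
Y&\mapsto\Phi(Y)+\mathcal H_k(U,Y)+\tfrac\lambda2\|U-Y\|_F^2+\tfrac{\sigma_k}2\|Y-Y^k\|_F^2.\label{eq-V}\tag{V}
\end{align}
For each factor, any one of the following schemes may be used.
\begin{itemize}[itemsep=1pt]
\item \textbf{Proximal:} take a global minimizer.
\item \textbf{Prox-linear:} replace the term $\mathcal H_k$ by its linearization at $X^k$ (respectively $Y^k$), and take a global minimizer.
\item \textbf{Hierarchical-prox:} start from $X^k$ (respectively $Y^k$) and minimize globally over the columns $1,\ldots,r$, one after another. This requires the regularizer to be a sum of functions of the individual columns.
\end{itemize}

\section{Convergence analysis}\label{sec-conv}

In this section, we first show that cluster points are stationary, and then prove convergence of the whole sequence. We work under parts (i)--(iii) of \cite[Assumption~A]{ywzl2026}. The remaining part of that assumption is discussed in Section~\ref{sec-bdd}.

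\begin{assumption}\label{assumA}
{\rm(i)} The functions $\Psi$ and $\Phi$, and their column summands when the hierarchical-prox scheme is used, are proper, closed and bounded below; {\rm(ii)} $\A\A^*=\mathcal I_q$; {\rm(iii)} $\frac1\alpha+\frac1\beta=1$.
\end{assumption}

The following lemma, which is essentially \cite[Lemmas~5.1 and~5.2]{ywzl2026}, shows that the algorithm generates a sequence. It plays no part in the convergence proofs. These apply to every sequence that Algorithm~\ref{algo} generates, with any of the schemes and either sign of $\alpha$.

\begin{lemma}[\textbf{Well-definedness}]\label{lem-wd}
Suppose that Assumption~\ref{assumA} holds, and that either $\alpha>0$ or both factors use the prox-linear scheme. Then all subproblems have solutions, and Step~2 ends after finitely many trials.
\end{lemma}
\begin{proof}
See Appendix~\ref{app-wd}.
\end{proof}

\subsection{Convergence analysis I: global subsequential convergence}

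Let $\{\w^k\}$ be generated by Algorithm~\ref{algo} under Assumption~\ref{assumA}. We measure the progress of the $k$th iteration by
\[
e_k:=\sqrt{\Rf_k-\F(\w^{k+1})}.
\]
In this notation, \eqref{eq-ls} and \eqref{eq-R} give
\begin{equation}\label{eq-basic}
e_k\ge\sqrt{c/2}\,\|\w^{k+1}-\w^k\|,\qquad \Rf_k-\Rf_{k+1}=p_{k+1}e_k^2\ge p_{\min}e_k^2 .
\end{equation}
Thus $\{\Rf_k\}$ is nonincreasing, and $\Rf_k\ge\F(\w^{k+1})\ge\inf\F>-\infty$. As usual for this line search \cite{zh2004,dm2023}, it follows that, for some $\zeta\in\mathbb{R}$,
\begin{equation}\label{eq-lim}
\Delta_k:=\Rf_k-\zeta\downarrow0,\qquad e_k\to0,\qquad\|\w^{k+1}-\w^k\|\to0,\qquad\F(\w^k)\to\zeta .
\end{equation}

The next lemma contains everything that we need about the subproblems. Its key identity \eqref{eq-cons} is the gradient consistency condition familiar from block surrogate methods \cite{rhl2013}.

\begin{lemma}[\textbf{Local estimates}]\label{lem-local}
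Suppose that Assumption~\ref{assumA} holds, and let $\{\w^k\}$ be generated by Algorithm~\ref{algo}. For every closed ball $\B$ there is $d>0$ such that, whenever $\w^k,\w^{k+1}\in\B$,
\begin{align}
\dist\big(0,\partial\F(\w^{k+1})\big)&\le d\,e_k,\label{eq-err}\\
\F(\w^{k+1})&\le\F(\w)+d\,\|\w-\w^{k+1}\|\qquad\forall\,\w\in\B.\label{eq-cont}
\end{align}
\end{lemma}
\begin{proof}
The accepted parameters are positive, and they are bounded over the indices $k$ in question. Indeed, $\bar\mu_k\le\mu_k^{\max}=L\|Y^k\|^2+c$. If the first branch of (2d) was taken at iteration $k$, then $U$ did not change afterwards, so $\bar\sigma_k\le L\|X^{k+1}\|^2+c$. Otherwise $\sigma_k$ was only increased together with a value $\mu_k<\mu_k^{\max}$, so $\bar\sigma_k\le\sigma^{\max}\max\{1,\tau\mu_k^{\max}/\mu^{\min}\}$.

Split $\w$ into the blocks $\w_i$ that are updated at iteration $k$, each of which is a factor or a column. Then $\F(\w)=f(\w)+\sum_ih_i(\w_i)$, where $h_i$ is the regularizer of block $i$. Every accepted update has the form
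\begin{equation}\label{eq-sub}
\w_i^{k+1}\in\arg\min_{\bm z}~h_i(\bm z)+P_i(\bm z;\,\w^k,\w^{k+1},t_i),\qquad t_i\in\{\bar\mu_k,\bar\sigma_k\},
\end{equation}
where $P_i$ is the smooth part of the subproblem. The argument $\w^k$ supplies the old blocks and, through \eqref{eq-Z}, the matrix $Z^k$. The argument $\w^{k+1}$ supplies the blocks that have already been updated. Each $P_i$ is a polynomial in all its arguments, and only finitely many polynomials occur as $k$ varies. Hence $f$, $P_i$ and $\nabla_{\bm z}P_i$ have a common Lipschitz constant $C$, independent of $k$, on the bounded sets considered here. Moreover,
\begin{equation}\label{eq-cons}
\nabla_{\bm z}P_i(\w_i;\,\w,\w,t)=\nabla_{\w_i}f(\w)\qquad\text{for all $\w$ and $t$}.
\end{equation}
To see this, note that at such arguments the proximal term has zero gradient, and linearization does not change the gradient. The $\lambda$-terms on the two sides agree. The remaining terms agree by the chain rule: if $Z$ is computed from $\w=(X,Y)$ by \eqref{eq-Z}, then $\frac\alpha2\|W-Z\|_F^2$ and $\frac12\|\A(W)-\bm b\|^2$ have the same gradient in $W$ at $W=XY^\top$.

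By \eqref{eq-sub}, \eqref{eq-cons}, (S1) and (S2), the vector with blocks
\[
\nabla_{\bm z}P_i(\w_i^{k+1};\,\w^{k+1},\w^{k+1},t_i)-\nabla_{\bm z}P_i(\w_i^{k+1};\,\w^{k},\w^{k+1},t_i)
\]
belongs to $\partial\F(\w^{k+1})$. Each block has norm at most $C\|\w^{k+1}-\w^k\|$, so \eqref{eq-err} follows from \eqref{eq-basic}. Next, comparison with $\bm z=\w_i$ in \eqref{eq-sub} gives $h_i(\w_i^{k+1})\le h_i(\w_i)+C\|\w-\w^{k+1}\|$. Summing over $i$ and adding $f(\w^{k+1})\le f(\w)+C\|\w-\w^{k+1}\|$, we obtain \eqref{eq-cont}.
\end{proof}

\begin{theorem}\label{thm-sub}
Suppose that Assumption~\ref{assumA} holds, and let $\{\w^k\}$ be generated by Algorithm~\ref{algo}. Then every cluster point $\tw$ satisfies $\F(\tw)=\zeta$ and $0\in\partial\F(\tw)$.
\end{theorem}
\begin{proof}
Let $\w^{k_j}\to\tw$. By \eqref{eq-lim}, we have $\w^{k_j+1}\to\tw$ and $\F(\w^{k_j+1})\to\zeta$, so lower semicontinuity gives $\F(\tw)\le\zeta$. Apply Lemma~\ref{lem-local} to a ball centered at $\tw$. Then \eqref{eq-cont} with $\w=\tw$ gives $\zeta\le\F(\tw)$, and \eqref{eq-err} with (S3) gives $0\in\partial\F(\tw)$.
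\end{proof}

\subsection{Convergence analysis II: global convergence and convergence rate}

We now prove the main theorem.

\begin{theorem}\label{thm-main}
Suppose that Assumption~\ref{assumA} holds and that $\F$ is a KL function. Let $\{\w^k\}=\{(X^k,Y^k)\}$ be generated by Algorithm~\ref{algo}. Then either $\|\w^k\|\to\infty$, or $\sum_k\|\w^{k+1}-\w^k\|<\infty$ and $\{\w^k\}$ converges to a stationary point of \eqref{GSMF}. If $\F$ is level-bounded, the second alternative holds.
\end{theorem}
\begin{proof}
The last statement follows from the first, since $\F(\w^k)\le\Rf_0$ for all $k$. Suppose that $\|\w^k\|\not\to\infty$, and let $\tw$ be a cluster point. By Theorem~\ref{thm-sub}, $\tw$ is stationary and $\F(\tw)=\zeta$. Take $\nu$, $\varphi$ and a closed ball $\B$ of radius $2\varepsilon$ about $\tw$ on which Definition~\ref{def-KL} applies. With $d$ given by Lemma~\ref{lem-local}, define the increasing concave function
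\[
\omega(t):=2\sqrt{2t}+2d\,\varphi(t/2)\quad(0\le t<\nu),\qquad\text{so that}\qquad\omega'(t)=\sqrt{2/t}+d\,\varphi'(t/2).
\]

\textit{Step 1.} Let $\w^k,\w^{k+1}\in\B$ and $0<\Delta_k<\nu$. We claim that
\begin{equation}\label{eq-key}
\omega'(\Delta_k)\,e_k\ge1 .
\end{equation}
If $e_k^2\ge\Delta_k/2$, the first term of $\omega'$ suffices. Otherwise $\F(\w^{k+1})-\zeta=\Delta_k-e_k^2$ lies in $(\Delta_k/2,\nu)$. Since $\varphi'$ is nonincreasing, \eqref{eq-KL} at $\w^{k+1}$ and \eqref{eq-err} then give
\[
1\le\varphi'(\Delta_k-e_k^2)\,d\,e_k\le d\,\varphi'(\Delta_k/2)\,e_k,
\]
so the second term suffices. Now concavity, \eqref{eq-basic} and \eqref{eq-key} yield
\[
\omega(\Delta_k)-\omega(\Delta_{k+1})\ge\omega'(\Delta_k)(\Delta_k-\Delta_{k+1})\ge p_{\min}\,\omega'(\Delta_k)\,e_k^2\ge p_{\min}\,e_k .
\]
With $a:=p_{\min}\sqrt{c/2}$, we conclude that
\begin{equation}\label{eq-tele}
a\,\|\w^{k+1}-\w^k\|\le\omega(\Delta_k)-\omega(\Delta_{k+1}).
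\end{equation}
This also holds if $\Delta_k=0$, because both sides then vanish by \eqref{eq-basic}.

\textit{Step 2.} Put $E_k:=a\|\w^k-\tw\|+\omega(\Delta_k)$ for large $k$, and note that $\liminf_kE_k=0$. By \eqref{eq-lim}, we can choose $K$ such that $E_K\le a\varepsilon$, and such that $\Delta_k<\nu$ and $\|\w^{k+1}-\w^k\|\le\varepsilon$ for all $k\ge K$. If $k\ge K$ and $E_k\le a\varepsilon$, then $\w^k,\w^{k+1}\in\B$, so \eqref{eq-tele} and the triangle inequality give $E_{k+1}\le E_k$. Hence $\{E_k\}_{k\ge K}$ is nonincreasing, its limit is $0$, and $\w^k\to\tw$. Summing \eqref{eq-tele}, we obtain
\begin{equation}\label{eq-tail}
\|\w^k-\tw\|\le\sum_{i\ge k}\|\w^{i+1}-\w^i\|\le\frac{\omega(\Delta_k)}a\qquad\forall\,k\ge K,
\end{equation}
which completes the proof.
\end{proof}

\begin{remark}
The proofs in \cite{qtpq2025,jw2025,ywzl2026} use the KL inequality at $\w^k$ to estimate the steps taken from $\w^k$ onward. The subgradient at $\w^k$ is controlled by the \emph{preceding} step, which must then be absorbed into the sum. This is what the windows, or the restriction on $p_{\min}$, accomplish. In \eqref{eq-key}, the single number $e_k$ controls the step, the subgradient and the decrease of $\Rf_k$, so there is nothing to absorb.
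\end{remark}

The estimates \eqref{eq-key} and \eqref{eq-tail} also give the rates of \cite[Theorems~5.3 and~5.4]{ywzl2026}.

\begin{theorem}\label{thm-rate}
In the setting of Theorem~\ref{thm-main}, suppose that $\w^k\to\tw$ and that $\F$ has KL exponent $\theta\in[0,1)$.
\begin{itemize}
\item[{\rm(i)}] If $\theta\le\frac12$, then $|\F(\w^k)-\zeta|$ and $\|\w^k-\tw\|$ are $O(\eta^k)$ for some $\eta\in(0,1)$. If $\theta=0$, then in addition $\F(\w^k)\le\zeta$ for all large $k$.
\item[{\rm(ii)}] If $\theta>\frac12$, then $|\F(\w^k)-\zeta|=O\big(k^{-\frac1{2\theta-1}}\big)$ and $\|\w^k-\tw\|=O\big(k^{-\frac{1-\theta}{2\theta-1}}\big)$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app-rate}.
\end{proof}

\subsection{The role of level-boundedness}\label{sec-bdd}

Part (iv) of \cite[Assumption~A]{ywzl2026} requires $\F$ to be level-bounded only when $\lambda=0$. The text after that assumption asserts that $\F$ is always level-bounded when $\lambda>0$, and the proofs use this. The following example shows that the assertion fails, and that the first alternative of Theorem~\ref{thm-main} can occur under the printed hypotheses of \cite[Theorem~5.2]{ywzl2026}.

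\begin{example}\label{ex-escape}
Let $n=2$, $r=q=1$, $\A(W)=W_{11}$, $\bm b=0$, $\alpha=\beta=2$ and $\lambda>0$. Let $\Psi(\bm x)=\Phi(\bm x)=\exp(-x_2)$ for $\bm x=(x_1,x_2)^\top$. Assumption~\ref{assumA} holds, and Algorithm~\ref{algo} generates a sequence by Lemma~\ref{lem-wd}. The objective is
\[
\F(\bm x,\bm y)=\exp(-x_2)+\exp(-y_2)+\tfrac12x_1^2y_1^2+\tfrac\lambda2\|\bm x-\bm y\|^2 .
\]
Its partial derivatives in $x_2$ and $y_2$ add up to $-\exp(-x_2)-\exp(-y_2)<0$, so it has no stationary point. It is nevertheless a KL function, with linear $\varphi$, because its gradient is continuous and nowhere zero.
\end{example}

The assertion is correct when $\lambda>0$ and the range of $\A^*$ contains the identity matrix. This covers the vectorization map used in the experiments of \cite{ywzl2026}, and every sampling map that observes the whole diagonal. Indeed, $X-Y$ and $\A(XY^\top)$ are bounded on each sublevel set. Hence so is $\operatorname{tr}(XY^\top)$, and so is $\|\w\|^2=\|X-Y\|_F^2+2\operatorname{tr}(XY^\top)$.

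\section{Conclusions}\label{sec-conclu}

We derived the global convergence of A-NAUM, and its rates, from the inequality $\omega'(\Delta_k)e_k\ge1$, which concerns a single iteration. The iterates are only required not to tend to infinity, and this requirement cannot be removed. The matrix structure enters the convergence proof only through Lemma~\ref{lem-local}. The proofs of Theorems~\ref{thm-sub}--\ref{thm-rate} therefore apply unchanged to any proper closed KL function that is bounded below, and to any sequence that satisfies \eqref{eq-basic} and the two local estimates of that lemma.

\appendix

\section{Missing proofs in Section~\ref{sec-conv}}

\subsection{Proof of Lemma~\ref{lem-wd}}\label{app-wd}

\begin{proof}
We condense the descent argument of \cite{ypc2018,ywzl2026}. Under either hypothesis, each subproblem minimizes the sum of a strongly convex quadratic and a proper closed function that is bounded below, so it has a solution. For a trial pair $(U,V)$, put
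\[
S:=(U-X^k)(Y^k)^\top,\qquad T:=U(V-Y^k)^\top,
\]
so that $S+T=UV^\top-X^k(Y^k)^\top$. Let $\mathcal M_k(X,Y):=\Psi(X)+\Phi(Y)+\mathcal H_k(X,Y)+\frac\lambda2\|X-Y\|_F^2$. Comparing each new block with the old one in its subproblem and summing, we get
\[
\mathcal M_k(U,V)-\mathcal M_k(\w^k)\le\tfrac\alpha2\|S\|_F^2+\tfrac\alpha2\|T\|_F^2-\tfrac{\mu_k}2\|U-X^k\|_F^2-\tfrac{\sigma_k}2\|V-Y^k\|_F^2 .
\]
The first two terms on the right are the exact linearization errors of the prox-linear scheme. With the other schemes they do not arise, and they may be added because $\alpha>0$.

The difference $\F-\mathcal M_k$ is a quadratic function of $W=XY^\top$. Its gradient vanishes at $X^k(Y^k)^\top$ by \eqref{eq-Z}, and its Hessian is $\A^*\A-\alpha\mathcal I\preceq(1-\alpha)\mathcal I$. Its change from $\w^k$ to $(U,V)$ is therefore at most $\frac{1-\alpha}2\|S+T\|_F^2$. By \eqref{eq-L},
\begin{align*}
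\tfrac\alpha2\big(\|S\|_F^2+\|T\|_F^2\big)+\tfrac{1-\alpha}2\|S+T\|_F^2
&=\tfrac12\big(\|S\|_F^2+\|T\|_F^2\big)+(1-\alpha)\langle S,T\rangle\\
&\le\tfrac L2\big(\|S\|_F^2+\|T\|_F^2\big).
\end{align*}
Since $\|S\|_F\le\|Y^k\|\,\|U-X^k\|_F$ and $\|T\|_F\le\|U\|\,\|V-Y^k\|_F$, it follows that
\begin{equation}\label{eq-desc}
\F(U,V)\le\F(\w^k)-\frac{\mu_k-L\|Y^k\|^2}2\|U-X^k\|_F^2-\frac{\sigma_k-L\|U\|^2}2\|V-Y^k\|_F^2 .
\end{equation}
We also have $\F(\w^k)\le\Rf_k$. This is an equality for $k=0$, and for $k\ge1$ the value $\Rf_k$ is a convex combination of $\F(\w^k)$ and $\Rf_{k-1}\ge\F(\w^k)$. If Step~2 never ended, $\mu_k$ would reach $L\|Y^k\|^2+c$. From then on $U$ would be fixed, and $\sigma_k$ would reach $L\|U\|^2+c$. At that trial \eqref{eq-desc} implies \eqref{eq-ls}, a contradiction.
\end{proof}

The restriction on the schemes for $\alpha<0$ is not stated in \cite{ywzl2026}, but it cannot simply be dropped. For $n=r=1$, $\Psi=0$, $\alpha=-1$, $\lambda=\mu_0=1$ and $Y^0=2$, the function \eqref{eq-U} is a strictly concave quadratic, so the proximal update does not exist.

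\subsection{Proof of Theorem~\ref{thm-rate}}\label{app-rate}

\begin{proof}
If some $\Delta_k$ vanishes, then the sequence is eventually constant by \eqref{eq-basic}, with objective value $\zeta$. So assume that $\Delta_k>0$ for all $k$. Take $\varphi(t)=\tilde a\,t^{1-\theta}$ in the proof of Theorem~\ref{thm-main}, and let $\bar\theta:=\max\{\theta,\frac12\}$. There is $C\ge1$ such that $\omega(t)\le Ct^{1-\bar\theta}$ and $\omega'(t)\le Ct^{-\bar\theta}$ for small $t>0$. By \eqref{eq-basic} and \eqref{eq-key}, for all large $k$,
\[
\Delta_k-\Delta_{k+1}\ge p_{\min}e_k^2\ge\kappa\,\Delta_k^{2\bar\theta},\qquad\kappa:=p_{\min}/C^2\in(0,1).
\]
If $\theta\le\frac12$, this reads $\Delta_{k+1}\le(1-\kappa)\Delta_k$. If $\theta>\frac12$, the convexity of $t\mapsto t^{1-2\theta}$ gives
\[
\Delta_{k+1}^{1-2\theta}-\Delta_k^{1-2\theta}\ge(2\theta-1)\Delta_k^{-2\theta}(\Delta_k-\Delta_{k+1})\ge(2\theta-1)\kappa,
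\]
so $\Delta_k=O\big(k^{-\frac1{2\theta-1}}\big)$. All the rates now follow, because \eqref{eq-basic} and \eqref{eq-tail} give
\[
|\F(\w^{k+1})-\zeta|=|\Delta_k-e_k^2|\le\Delta_k/p_{\min},\qquad\|\w^k-\tw\|\le(C/a)\,\Delta_k^{1-\bar\theta}.
\]
Finally, let $\theta=0$. If $k\ge K$ and $\F(\w^{k+1})>\zeta$, then \eqref{eq-KL} and \eqref{eq-err} give $\tilde a\,d\,e_k\ge1$. Since $e_k\to0$, this happens for only finitely many $k$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ab2009}
H.~Attouch and J.~Bolte.
On the convergence of the proximal algorithm for nonsmooth functions involving analytic features.
\emph{Math. Program.}, 116:5--16, 2009.

\bibitem{abs2013}
H.~Attouch, J.~Bolte, and B.~F. Svaiter.
Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward--backward splitting, and regularized Gauss--Seidel methods.
\emph{Math. Program.}, 137:91--129, 2013.

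\bibitem{bst2014}
J.~Bolte, S.~Sabach, and M.~Teboulle.
Proximal alternating linearized minimization for nonconvex and nonsmooth problems.
\emph{Math. Program.}, 146:459--494, 2014.

\bibitem{chgg2026}
Z.~Cui, T.~Hu, B.~Gao, and R.~Gu.
Retraction-free nonsmooth optimization on the Stiefel manifold: subgradient and proximal landing methods.
arXiv:2610.30617, 2026.

\bibitem{dm2023}
A.~De~Marchi.
Proximal gradient methods beyond monotony.
arXiv:2211.04827, 2022.

\bibitem{jw2025}
X.~Jia and K.~Wang.
Convergence analysis of nonmonotone proximal gradient methods under local Lipschitz continuity and Kurdyka--{\L}ojasiewicz property.
arXiv:2411.19256, version dated May 2, 2025.

\bibitem{jll2023}
C.~Josz, L.~Lai, and X.~Li.
Convergence of the momentum method for semialgebraic functions with locally Lipschitz gradients.
arXiv:2307.03331, 2023.

\bibitem{kl2024}
C.~Kanzow and L.~Lehmann.
Convergence of nonmonotone proximal gradient methods under the Kurdyka--{\L}ojasiewicz property without a global Lipschitz assumption.
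arXiv:2411.12376, 2024.

\bibitem{kl2026}
C.~Kanzow and L.~Lehmann.
A nonmonotone descent method for optimization problems defined by upper-$\mathcal C^2$ functions over submanifolds.
arXiv:2605.26909, 2026.

\bibitem{lp2018}
G.~Li and T.~K. Pong.
Calculus of the exponent of Kurdyka--{\L}ojasiewicz inequality and its applications to linear convergence of first-order methods.
\emph{Found. Comput. Math.}, 18:1199--1232, 2018.

\bibitem{qtpq2025}
Y.~Qian, T.~Tao, S.~Pan, and H.~Qi.
Convergence of ZH-type nonmonotone descent method for Kurdyka--{\L}ojasiewicz optimization problems.
\emph{SIAM J. Optim.}, 35(2):1089--1109, 2025.

\bibitem{rhl2013}
M.~Razaviyayn, M.~Hong, and Z.-Q. Luo.
A unified convergence analysis of block successive minimization methods for nonsmooth optimization.
\emph{SIAM J. Optim.}, 23(2):1126--1153, 2013.

\bibitem{rw1998}
R.~T. Rockafellar and R.~J.-B. Wets.
\emph{Variational Analysis}.
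Springer, 1998.

\bibitem{ww2021}
X.~Wang and Z.~Wang.
Calculus rules of the generalized concave Kurdyka--{\L}ojasiewicz property.
arXiv:2110.03795, 2021.

\bibitem{yhl2025}
L.~Yang, J.~Hu, and T.~Liu.
A nonmonotone extrapolated proximal gradient-subgradient algorithm beyond global Lipschitz gradient continuity.
arXiv:2511.22011, 2025.

\bibitem{ypc2018}
L.~Yang, T.~K. Pong, and X.~Chen.
A nonmonotone alternating updating method for a class of matrix factorization problems.
\emph{SIAM J. Optim.}, 28(4):3402--3430, 2018.

\bibitem{ywzl2026}
L.~Yang, H.~Wan, M.~Zhang, and L.~Liang.
Fast and effective computation of generalized symmetric matrix factorization.
arXiv:2603.19147, March 2026.

\bibitem{zh2004}
H.~Zhang and W.~W. Hager.
A nonmonotone line search technique and its application to unconstrained optimization.
\emph{SIAM J. Optim.}, 14(4):1043--1056, 2004.

\end{thebibliography}

\end{document}
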